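# Classifying One Vertex of a Hidden Community Below the 1/e Threshold Takes Θ(K log log(n/K)) Adjacency Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community of expected size $K=o(n)$ is hidden in a random graph on $n$ vertices, with edge probability $p$ inside the community and $q$ elsewhere. Let $\lambda=K^2(p-q)^2/((n-K)q)$. Hajek, Wu and Xu showed that for $K=n^{1-o(1)}$, a neighborhood of $n^{o(1)}$ vertices suffices to classify a vertex if $\lambda>1/e$ and does not suffice otherwise. We determine how far their converse extends. Let $m^*=\lambda^{-1}K\log\log\frac{n-K}{K}$. If $\lambda<1/e$, an algorithm that adaptively reads $(1-\epsilon)(q/p)m^*$ adjacency lists cannot asymptotically beat the trivial guess for a given vertex, whatever its running time. On the other hand, for every $\lambda>0$, reading $(1+\epsilon)m^*$ lists suffices for weak recovery of the entire community. Thus, below $1/e$, one label costs as much as all labels, up to the bounded factor $p/q$. In particular, local algorithms fail up to a radius that is within three of the diameter when the mean degree is at least $\log^4 n$. The results are unconditional and hold for all $n^{2/3}\le K=o(n)$.

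## 1. Introduction

Deciding whether one vertex of a large network belongs to a dense community need not require reading the whole network. We study how much must be read in the following model.

**Definition 1 (Planted dense subgraph model).** Each vertex of $[n]$ belongs to the community $C$ independently with probability $\rho=K/n$. Given $C$, the edges of $G$ are independent, with probability $p$ for pairs inside $C$ and $q<p$ for other pairs. The label of $i$ is $\sigma_i=\mathbf 1\{i\in C\}$, and the vertices of $C$ are called members.

**Definition 2 (Query algorithm).** A query at $v$ returns all neighbors of $v$. An *$m$-query algorithm* knows $(n,K,p,q)$ and makes at most $m$ queries, each of which may depend on earlier answers. It may use randomness and unlimited computation.

**Definition 3 (Weak recovery and classification).** An estimator $\hat C$ achieves *weak recovery* if $\mathbb E|\hat C\triangle C|=o(K)$. An estimator $\hat\sigma_u$ *classifies* the vertex $u$ if $\mathbb P\{\hat\sigma_u\ne\sigma_u\}=o(\rho)$.

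The trivial estimators $\hat C=\emptyset$ and $\hat\sigma_u=0$ have errors $K$ and $\rho$. The relevant parameters are
$$\lambda=\frac{K^2(p-q)^2}{(n-K)q},\qquad \nu=\log\frac{n-K}{K}.$$

Hajek, Wu and Xu [5] considered sparse graphs with $K=n^{1-o(1)}$. They proved that $\log^*\nu+O(1)$ iterations of belief propagation classify a vertex if $\lambda>1/e$. They also proved that if $\lambda\le1/e$, no algorithm can do so from a ball of radius $t$ with $(2+np)^t=n^{o(1)}$. Yet the whole graph permits weak recovery for every fixed $\lambda>0$ [6]. So the converse must stop holding somewhere between $n^{o(1)}$ and $n$ vertices. Its proof couples the ball to a tree, and this cannot work beyond about $\sqrt n$ vertices, where cycles appear. *How much of the graph must be read to classify one vertex when $\lambda<1/e$?*

We show that the number of lists needed lies between $(q/p-o(1))m^*$ and $(1+o(1))m^*$, where
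$$m^*=\frac{K\log\nu}{\lambda}.$$
The same two bounds hold for weak recovery of the entire community, for every $\lambda>0$. The query complexities are therefore as follows.

| | $\lambda>1/e$ | $\lambda<1/e$ |
|---|---|---|
| One label | $n^{o(1)}$, in the regime of [5] | $\Theta(m^*)$ |
| All labels | $\Theta(m^*)$ | $\Theta(m^*)$ |

The leading constant is determined when $p/q\to1$. For other bounded ratios, a factor $p/q$ separates our two constants. We do not settle the cost of one label at exactly $\lambda=1/e$.

The proof of the lower bound has three parts. First, an adaptive algorithm cannot find members much faster than random sampling does. Second, as long as it has queried few members, it is insensitive to the high-degree terms of the likelihood ratio, even though the algorithm itself has very high degree. This step rests on a moment inequality for decision trees with vertex queries. Third, the remaining terms are controlled by a sum over trees, which converges when $\lambda<1/e$.

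## 2. Related work

The threshold $1/e$ for local algorithms was identified by Montanari [10] for communities of small linear size, and established for $K=o(n)$ in [5]. These converses concern tree-like neighborhoods, as does the one in [9] for the balanced block model.

A second line of work studies polynomial estimators. Sharpening [13], Sohn and Wein [15] proved that polynomials of degree up to a small multiple of $K^2/n$ fail when $\lambda<1/e$. This is the closest earlier result, and the variable $U$ in Section 5 is a combinatorial form of their dual certificate. Their theorem does not imply ours. Our budget exceeds their degree bound by a factor of order $(n/K)\log\nu$, and a function of $m$ adjacency lists can have degree far above $m$.

Adaptive queries to single entries of the adjacency matrix have been studied for planted cliques [11] and for detection of planted subgraphs [7, 8]. Noisy neighborhood queries were studied in [1] for exact recovery of two equal communities, where $\Omega(n)$ queries are needed. Chhor and Knight [3] found, up to constants, the threshold for detecting a community in a fully observed bipartite graph. One term of their rate, evaluated for a fixed set of $m$ lists, gives the scale $K\log\nu$. The first step of our algorithm is a relative of their max truncated degree test.

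Lemma 3 below is inspired by Fourier growth bounds for decision trees [14, 16], particularly the martingale approach of [4]. Here one query reveals up to $n-1$ variables, and we cannot afford to lose a factor $\log n$ per level, so we prove a different inequality.

## 3. Main results

**Assumption 1.** As $n\to\infty$, $\lambda$ is a positive constant, $p/q=O(1)$, $p\to0$, and $n^{2/3}\le K=o(n)$.

Throughout, $\epsilon\in(0,1)$ is fixed.

### 3.1 Lower bound for classifying one vertex

For $\lambda<1/e$, let $a(\lambda)\in(1,e)$ be the smaller solution of $a=e^{\lambda a}$.

**Theorem 1 (Converse for adaptive algorithms).** Suppose Assumption 1 holds with $\lambda<1/e$, and let $m\le(1-\epsilon)(q/p)m^*$. For every vertex $u$ and every real-valued estimator $\hat\sigma_u$ computed by an $m$-query algorithm,
$$\mathbb E(\hat\sigma_u-\sigma_u)^2\ \ge\ \rho-(a(\lambda)+o(1))\rho^2 .$$
In particular, if each label is estimated with its own budget of $m$ queries, then $\mathbb E|\hat C\triangle C|\ge K-O(K^2/n)$.

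**Remark 1.** The constant $a(\lambda)$ is best possible when $K=n^{1-o(1)}$ and $np=n^{o(1)}$. By [5, Section 4], a fixed number $t$ of iterations of belief propagation gives mean squared error $\rho-(b_t+o(1))\rho^2$, where $b_0\to1$ and $b_{t+1}=(1+o(1))e^{\lambda b_t}$. This recursion converges to $a(\lambda)$. So belief propagation is optimal to second order among all algorithms covered by Theorem 1.

**Corollary 1 (Converse for local algorithms).** Suppose Assumption 1 holds with $\lambda<1/e$, and let $d=nq+K(p-q)$. If each label is estimated from the ball of radius $t\le\log_dK$ around its vertex, then $\mathbb E|\hat C\triangle C|\ge(1-o(1))K$.

**Remark 2.** The converse in [5] requires $t=o(\log_dn)$. Since $d=\Omega(\rho^{-2})$, we have $\log_dK\ge\log_dn-\frac12-o(1)$. If $nq\ge\log^4n$, then with high probability the diameter of $G$ is at most $\lceil\log_{nq}n\rceil+1$ by [2], and this is at most $\lfloor\log_dK\rfloor+3$. Three more rounds therefore reveal the whole graph, and weak recovery becomes possible.

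### 3.2 Upper and lower bounds for weak recovery

Let $G_{ij}$ be the edge indicators, and define
$$w_{ij}=\frac{(p-q)(G_{ij}-q)}{q(1-q)},\qquad \chi=\frac{(p-q)^2}{q(1-q)},\qquad N=\rho^2n,\qquad \Lambda=\rho^{-0.01}.$$
Then $1+w_{ij}$ is the likelihood ratio of one pair, and $\chi N\to\lambda$.

**Algorithm 1 (Weak recovery in two rounds of queries).** Set $k_0=\lceil(1+\epsilon/4)\rho m^*\rceil$, $\beta=(1+\chi)^{k_0}$ and $k_1=\lceil N\beta/2\rceil$.

1. Query a set $S$ of $\lceil(1+\epsilon/2)m^*\rceil$ vertices. For $A\subset S$ and $j\notin S$, let $x_j(A)=\min\{\Lambda,\prod_{i\in A}(1+w_{ij})\}$. Find a set $\hat A\subset S$ of size $k_0$ that maximizes $\sum_{j\notin S}x_j(A)$.
2. Select each $j\notin S$ independently with probability $\rho\, x_j(\hat A)$. If at most $2K$ vertices are selected, query them. Otherwise return $\emptyset$.
3. For $j\notin A$, let $h_j(A)=\sum_{i\in A}(G_{ij}-q)/(k_1(p-q))$. Find a set $A$ of $k_1$ queried vertices such that $h_j(A)\ge0.8$ for at least $K/2$ vertices $j\notin A$. If there is none, return $\emptyset$.
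4. Return $\hat C=\{j\notin A:h_j(A)\ge0.5\}$, or $\emptyset$ if this set has more than $2K$ elements.

**Theorem 2.** Under Assumption 1, Algorithm 1 makes at most $(1+\epsilon)m^*$ queries for large $n$ and achieves weak recovery. If the vertices are first permuted at random, it also classifies any given vertex.

Algorithm 1 uses exhaustive search. Its role is to show that the budget in Theorem 1 cannot be raised by more than a factor $p/q$.

**Theorem 3 (Converse for weak recovery).** Suppose Assumption 1 holds, with any $\lambda>0$. If $\hat C$ is computed with at most $(1-\epsilon)(q/p)m^*$ queries in total, then $\mathbb E|\hat C\triangle C|\ge(1-o(1))K$.

## 4. The likelihood ratio seen by a query algorithm

This section holds for every $\lambda>0$. All estimates are for large $n$, uniformly over algorithms.

### 4.1 Preliminaries

Let $\delta=p/q-1$ and $z=\rho/(1-\rho)$, and fix
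$$m=\lfloor(1-\epsilon)(q/p)m^*\rfloor,\qquad k=\lfloor(1-\epsilon/2)\rho m^*\rfloor,\qquad b=(1+\chi)^k .$$
Then
$$(1+\delta)\rho m\le(1-\epsilon/2)k,\qquad b\le\nu^{1-\epsilon/3},\qquad m=\rho^{1-o(1)}n. \tag{1}$$
We often use that $\nu^{O(1)}=\rho^{-o(1)}$ and $e^{O(b)}=\rho^{-o(1)}$. The second relation is where the constant in $m^*$ enters. We also need four scales,
$$\theta=\rho^{0.97}N,\qquad D=\lceil\rho^{0.95}N\rceil,\qquad r=\lceil\rho^{0.9}N\rceil,\qquad J=\lceil\rho^{0.8}N\rceil .$$
Since $K\ge n^{2/3}$, we have $D\ge n^{1/60}$.

If $X$ is a sum of independent $[0,1]$-valued variables, the Chernoff bound gives
$$\mathbb P\{X\ge x\}\le(e\,\mathbb EX/x)^x,\quad\text{which is at most }2^{-x}\text{ if }x\ge6\,\mathbb EX. \tag{2}$$

By conditioning on internal randomness and padding, we may assume that an algorithm is deterministic and queries distinct vertices $v_1,\dots,v_m$. Let $S_t=\{v_1,\dots,v_t\}$. Query $t$ reveals the new pairs $R_t=\{\{v_t,i\}:i\notin S_t\}$. Put $E_t=R_1\cup\dots\cup R_t$. Let $T_t$ be the transcript of the first $t$ queries, and let $T=T_m$.

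Write $\mathbb P$ for the planted law and $\mathbb Q$ for the law of $G(n,q)$. Under $\mathbb Q$ the $w_{ij}$ are independent, with mean $0$, variance $\chi$, and $|w_{ij}|\le\delta$. For $j=0,1,2$, let $Q_j$ be the law of one such variable $w$ tilted by $(1+w)^j$. Thus $Q_0$ and $Q_1$ correspond to edge probabilities $q$ and $p$.

**Lemma 1.** Let $\xi_1,\dots,\xi_k$ be independent with law $Q_j$, and let $\ell^*=\max_{0\le h\le k}\prod_{i\le h}(1+\xi_i)$. For each fixed integer $s\ge2$, $\mathbb E(\ell^*)^s\le\nu^{O(1)}$. Hence $\mathbb P\{\ell^*>\Lambda^{1/4}\}\le\rho^{10}$. If $j=0$, then $\mathbb E(\ell^*)^2\le4b$.

*Proof.* The products form a nonnegative submartingale, and $\mathbb E(1+\xi_1)^s=1+O(\chi)$. Apply Doob's inequality with $k\chi=O(\log\nu)$, and then Markov's inequality with large $s$. ∎

Let $\mathcal G_t$ be generated by $T_t$ and $C\cap S_t$. Every revealed pair has an end in $S_t$. So under $\mathbb P$, given $\mathcal G_t$, the labels outside $S_t$ are independent, with means
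$$y_i=\frac{z\ell_i}{1+z\ell_i},\qquad \ell_i=\prod_{v\in C\cap S_t}(1+w_{vi}). \tag{3}$$

To control these means we *sample in advance*. Given $C$, draw a $k\times n$ array of independent entries, those in column $i$ having law $Q_{\sigma_i}$. Answer the $h$-th query to a member from row $h$, discarding the entries in columns already queried. This does not change the law of $(C,T)$. The maxima $\ell_i^*$ of the column products are i.i.d., and $\ell_i\le\ell_i^*$ as long as at most $k$ members have been queried. The next lemma, proved in Appendix A, shows that this is nearly always the case.

**Lemma 2 (Few members are queried).** For every $m$-query algorithm, $\mathbb P\{|C\cap S_m|\ge k\}\le e^{-J}$.

### 4.2 A moment inequality for vertex queries

For a set $\alpha$ of pairs, let $V(\alpha)$ be the set of their endpoints, and let $w_\alpha=\prod_{ij\in\alpha}w_{ij}$. Every function of $G$ has a unique expansion $F=\sum_\alpha c(\alpha)w_\alpha$.

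The *level* of $\alpha\subset E_m$ is the number of $t$ with $\alpha\cap R_t\ne\emptyset$. It depends on the transcript. For $\alpha\neq\emptyset$ it is less than $|V(\alpha)|$. Let $F^{[j]}$ be the sum of the terms of $F$ with $\alpha\subset E_m$ of level $j$, so that $\mathbb E_{\mathbb Q}[F\mid T]=\sum_jF^{[j]}$.

For $B\subset[n]$, let $F_B$ be the sum of the terms such that $B\subset V(\alpha)$ and every pair of $\alpha$ meets $B$. Unlike $F^{[j]}$, it does not depend on the algorithm.

**Lemma 3.** For any deterministic algorithm making $m'\le m$ queries, any $s\ge2$ and any $j\ge1$,
$$\mathbb E_{\mathbb Q}|F^{[j]}|^s\le(4s)^{sj/2}\Big(\frac{em}{j}\Big)^{j(s/2-1)}\sum_{|B|=j}\mathbb E_{\mathbb Q}|F_B|^s .$$

*Proof.* For $B\subset[n]\setminus S_t$, let $F_{t,B}$ be the sum of the terms of $F$ such that

- $\alpha\cap E_t$ has level $j-|B|$,
- every pair of $\alpha\setminus E_t$ meets $B$, and
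- $B\subset V(\alpha)$.

Then $F_{0,B}=F_B\mathbf 1\{|B|=j\}$ and $F_{m',\emptyset}=F^{[j]}$.

Condition on $T_{t-1}$, which determines $v_t$. Let $\Pi$ integrate out the variables in $R_t$. Splitting the terms according to whether $\alpha$ meets $R_t$ gives, for $B\subset[n]\setminus S_t$,
$$F_{t,B}=\Pi F_{t-1,B}+(I-\Pi)F_{t-1,B\cup\{v_t\}}.$$

Rio's inequality [12, Proposition 2.1] states that $\|X+Y\|_s^2\le\|X\|_s^2+(s-1)\|Y\|_s^2$ whenever $s\ge2$ and $\mathbb E[Y\mid X]=0$. Since $\Pi$ is a contraction, the conditional norms satisfy
$$\|F_{t,B}\|_s^2\le\|F_{t-1,B}\|_s^2+4s\|F_{t-1,B\cup\{v_t\}}\|_s^2 .$$
Let $\eta=j/m$ and $\kappa=(4s)^{s/2}\eta^{1-s/2}$. Convexity of $x^{s/2}$ gives
$$\|F_{t,B}\|_s^s\le(1+\eta)^{s/2-1}\big(\|F_{t-1,B}\|_s^s+\kappa\|F_{t-1,B\cup\{v_t\}}\|_s^s\big).$$

Put $\Phi_t=\sum_{B\subset[n]\setminus S_t}\kappa^{|B|}|F_{t,B}|^s$. Each subset of $[n]\setminus S_{t-1}$ occurs exactly once as a set $B$ or $B\cup\{v_t\}$. Hence $\mathbb E\Phi_t\le(1+\eta)^{s/2-1}\mathbb E\Phi_{t-1}$. Iterating, and using $(1+\eta)^m\le e^j$, proves the lemma. ∎

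The next lemma is a hypercontractive bound whose constant does not deteriorate as $q\to0$.

**Lemma 4.** Suppose $|c(\alpha)|\le\bar c(\alpha)$, where $\bar c$ is nonincreasing under inclusion. For $s\ge2$ and $\Gamma=(s-1)(1+\delta)^{s-2}$,
$$\Big\|\sum_\alpha c(\alpha)w_\alpha\Big\|_{L^s(\mathbb Q)}^2\le\sum_\alpha\bar c(\alpha)^2(\Gamma\chi)^{|\alpha|}.$$

*Proof.* We use induction on the number of variables. Write the function as $X+wY$, where $w$ is one variable and $X,Y$ do not depend on it. Let $x_0$ and $x_1$ be the inductive bounds on $\|X\|_s$ and $\|Y\|_s$. Monotonicity of $\bar c$ gives $x_1\le x_0$. By Taylor's theorem,
$$|X+wY|^s\le|X|^s+s|X|^{s-2}XwY+\tbinom s2w^2Y^2(|X|+\delta|Y|)^{s-2}.$$
The linear term has mean zero. By Hölder's inequality,
$$\mathbb E|X+wY|^s\le x_0^s+\tfrac s2\Gamma\chi x_1^2x_0^{s-2}\le(x_0^2+\Gamma\chi x_1^2)^{s/2},$$
which is the claimed bound. ∎

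**Lemma 5.** Let $y\in[0,1]^n$ satisfy $\sum_iy_i^2\le30Nb$, and suppose $|c(\alpha)|\le\prod_{i\in V(\alpha)}y_i$. For $1\le j\le2r$,
$$\mathbb E_{\mathbb Q}|F^{[j]}|^{100}\le\Big(\frac\theta j\Big)^{50j}\binom nj^{-1}\sum_{|B|=j}\ \prod_{i\in B}\frac{y_i^{100}}{\rho^{99.9}}. \tag{4}$$
In particular, let $D'\ge D$. If $|c(\alpha)|\le\rho^{|V(\alpha)|}$ for all $\alpha$, and $c(\alpha)=0$ whenever $|V(\alpha)|\le D'$, then
$$\sum_{j\le2r}\mathbb E_{\mathbb Q}|F^{[j]}|\le e^{-0.6D'}. \tag{5}$$

*Proof.* Take $s=100$, so that $\Gamma=O(1)$ and $\Gamma\chi j=o(1)$. Apply Lemma 4 to $F_B$, as a function of the pairs meeting $B$, with $\bar c(\alpha)=\prod_{i\in V(\alpha)\cup B}y_i$. This gives
$$\|F_B\|_{100}^2\le(1+\Gamma\chi)^{\binom j2}\prod_{i\notin B}\Big(1+y_i^2\big((1+\Gamma\chi)^j-1\big)\Big)\prod_{i\in B}y_i^2\le e^{O(bj)}\prod_{i\in B}y_i^2 .$$
By Lemma 3 and (1),
$$\mathbb E_{\mathbb Q}|F^{[j]}|^{100}\le\Big(\rho^{49-o(1)}\frac{n^{49}}{j^{49}}\Big)^j\sum_{|B|=j}\prod_{i\in B}y_i^{100}.$$
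Now (4) follows from $\binom nj\le(en/j)^j$ and $\rho^{148.9-o(1)}n^{50}\le\rho^{148.5}n^{50}=\theta^{50}$.

For (5), apply (4) to $2^{D'}F$ with $y_i=2\rho$. Since $F^{[0]}=0$ and $(\theta/j)^{j/2}\le e^\theta$, the sum is at most $2r\,e^\theta2^{-D'}\le e^{-0.6D'}$. ∎

### 4.3 High-degree terms are invisible

Let $\|F\|_*=\sup_f\mathbb E_{\mathbb Q}[fF]$, where $f$ ranges over $[-1,1]$-valued functions computed with $m$ queries. Equivalently, $\|F\|_*$ is the maximum over algorithms of $\mathbb E_{\mathbb Q}|\mathbb E_{\mathbb Q}[F\mid T]|$.

For a function $g(C)\in[0,1]$, define
$$Z_g=\mathbb E_C\Big[g(C)\prod_{\{i,j\}\subset C}(1+w_{ij})\Big]=\sum_\alpha\mathbb E\big[g(C)\mathbf 1\{V(\alpha)\subset C\}\big]\,w_\alpha .$$
Then $\mathbb E_{\mathbb P}[f(G)g(C)]=\mathbb E_{\mathbb Q}[fZ_g]$ for every $f$, and the coefficient of $w_\alpha$ lies in $[0,\rho^{|V(\alpha)|}]$. Split $Z_g=Z_g^{\le r}+Z_g^{>r}$ according to $|V(\alpha)|$.

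**Lemma 6.** For every such $g$, $\|Z_g^{>r}\|_*\le e^{-r/2}$.

*Proof.* Fix an algorithm. A term of level at least $r$ has more than $r$ vertices, so
$$\mathbb E_{\mathbb Q}[Z_g^{>r}\mid T]=\sum_{j<r}(Z_g^{>r})^{[j]}+\sum_{j\ge r}Z_g^{[j]}.$$
By (5), the first sum has $L^1(\mathbb Q)$ norm at most $e^{-0.6r}$.

In the second sum we expand only the last $r$ levels of each term, and keep the rest as a change of measure. Let
$$X_t=\prod_{ij\in R_t,\ \{i,j\}\subset C}(1+w_{ij})-1,\qquad L_t=\prod_{h\le t}(1+X_h),\qquad \Psi_t=\sum_{\substack{A\subset[m],\ |A|=r\\ \min A=t}}\ \prod_{h\in A}X_h .$$
We have $Z_g^{[j]}=\mathbb E_C[g\sum_{|A|=j}\prod_{h\in A}X_h]$. Grouping the sets $A$ of size at least $r$ by their $r$-th largest element gives
$$\sum_{j\ge r}Z_g^{[j]}=\sum_{t=1}^m\mathbb E_C[g\,L_{t-1}\Psi_t].$$

Fix $t$. The factor $L_{t-1}$ turns the product of the prior and $\mathbb Q$ into a law $\mathbb P^t$. Under this law, the first $t-1$ queries are answered from the planted model and the others from $\mathbb Q$. It suffices to show that $|\mathbb E^t[f(T)g\Psi_t]|\le2e^{-r}$ whenever $|f|\le1$, because $e^{-0.6r}+2me^{-r}\le e^{-r/2}$.

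Let $y_i$ be given by (3) at time $t-1$, and put $y_i=0$ for $i\in S_{t-1}$. Define the $\mathcal G_{t-1}$-measurable event
$$\mathcal E=\Big\{|C\cap S_{t-1}|<k,\ \sum_iy_i^2\le30Nb\Big\}.$$
If $|C\cap S_{t-1}|<k$, then $y_i\le\bar y_i:=\min\{1,z\ell_i^*\}$. The $\bar y_i$ are i.i.d., and Lemma 1 gives
$$\mathbb E\bar y_i^2\le z^2(4b+\rho\nu^{O(1)})\le5\rho^2b,\qquad \mathbb E\bar y_i^{100}\le\rho^{99.9}.$$
By Lemma 2 and (2), $\mathbb P^t(\mathcal E^c)\le2e^{-J}$. For $h\ge t$ we have $\mathbb E^t[\,|X_h|\mid C,T_{h-1}]\le2$. Therefore
$$\mathbb E^t[\mathbf 1_{\mathcal E^c}|\Psi_t|]\le2e^{-J}\,2^r\binom mr=e^{-J+O(r\nu)}\le e^{-r}.$$

Now condition on $\mathcal G_{t-1}$. The later answers are independent of $C$. Hence $\mathbb E^t[g\Psi_t\mid\mathcal G_{t-1},T]$ equals $F^{[r]}$ for the algorithm consisting of queries $t,\dots,m$, where $F$ has coefficients
$$c(\alpha)=\mathbf 1\{v_t\in V(\alpha)\subset[n]\setminus S_{t-1}\}\ \mathbb E\big[g\,\mathbf 1\{V(\alpha)\subset C\}\mid\mathcal G_{t-1}\big].$$
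By (3), $|c(\alpha)|\le\prod_{i\in V(\alpha)}y_i$. On $\mathcal E$ we may apply (4) and replace $y_i$ by $\bar y_i$. Averaging over the independent $\bar y_i$ gives $\mathbb E^t[\mathbf 1_{\mathcal E}|F^{[r]}|^{100}]\le(\theta/r)^{50r}$. So $\mathcal E$ contributes at most $(\theta/r)^{r/2}\le e^{-r}$. ∎

## 5. Proofs of main results

**Proof of Theorem 1.** For $V\ni u$, let $W_V$ be the sum of $w_\alpha$ over connected graphs $\alpha$ with vertex set $V$, with $W_{\{u\}}=1$. Let $g_V=\mathbf 1\{C\cap V=\emptyset\}$. In this proof, sums over $V$ range over sets that contain $u$ and have at most $D$ elements. Following [15], define
$$U=\sum_Vz^{|V|}W_V\,g_V .$$

Given $C$, the $W_V$ with $V\cap C=\emptyset$ involve only pairs of edge probability $q$, and they are orthogonal. Every connected graph on $h$ vertices contains one of $h^{h-2}$ spanning trees. So for $|V|=h$ we have $\mathbb E_{\mathbb Q}W_V^2\le h^{h-2}\chi^{h-1}(1+\chi)^{\binom h2}$. With $\lambda'=z^2n\chi(1+\chi)^{D/2}$, which tends to $\lambda$, we obtain
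$$\mathbb E_{\mathbb P}U^2\le\sum_Vz^{2|V|}\mathbb E_{\mathbb Q}W_V^2\le z^2\sum_{h\ge1}\frac{(h\lambda')^{h-1}}{h!}=z^2a(\lambda')=(a(\lambda)+o(1))\rho^2. \tag{6}$$
The series is the classical tree series. This is the only place where $\lambda<1/e$ is used.

We next show that $U$ can replace $\sigma_u$ against any $m$-query function $f$ with $|f|\le1$. We have
$$\mathbb E_{\mathbb P}[f(\sigma_u-U)]=\mathbb E_{\mathbb Q}\Big[f\Big(F+Z_{\sigma_u}^{>r}-\sum_Vz^{|V|}W_VZ_{g_V}^{>r}\Big)\Big],$$
where
$$F=Z_{\sigma_u}^{\le r}-\sum_Vz^{|V|}W_VZ_{g_V}^{\le r}.$$

Decompose a graph $\alpha$ into the component of $u$, with vertex set $V_0$, and the rest $\alpha'$. If $u\notin V(\alpha)$, take $V_0=\{u\}$. Since $z(1-\rho)=\rho$, the coefficient of $w_\alpha$ in $F$ is
$$\rho^{|V(\alpha)\cup\{u\}|}\big(\mathbf 1\{|V(\alpha)|\le r\}-\mathbf 1\{|V_0|\le D,\ |V(\alpha')|\le r\}\big).$$
This vanishes unless $D<|V(\alpha)|\le2r$. By (5), $\|F\|_*\le e^{-0.6D}$.

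The function $W_V$ depends only on pairs inside $V$, and $Z_{g_V}^{>r}$ does not depend on those pairs. Fixing their values leaves $f$ an $m$-query function. Lemma 6 and (6) therefore give
$$z^{|V|}\big|\mathbb E_{\mathbb Q}[fW_VZ_{g_V}^{>r}]\big|\le z^{|V|}\mathbb E_{\mathbb Q}|W_V|\,e^{-r/2}\le e^{-r/2}.$$
There are at most $(en/D)^D=e^{O(D\nu)}=e^{o(r)}$ sets $V$. Lemma 6 also applies to $Z_{\sigma_u}^{>r}$. Altogether, $|\mathbb E_{\mathbb P}[f(\sigma_u-U)]|\le e^{-D/2}$.

We may assume that $f=\hat\sigma_u$ takes values in $[0,1]$. Then
$$\mathbb E(f-\sigma_u)^2\ge\rho+\mathbb Ef^2-2\mathbb E[fU]-2e^{-D/2}\ge\rho-\mathbb EU^2-2e^{-D/2},$$
and (6) completes the proof. ∎

**Proof of Corollary 1.** Let $f\in\{0,1\}$ be the local estimator at $u$. Let $f'=f$ if the ball has at most $m$ vertices, and $f'=0$ otherwise. Breadth-first search computes $f'$ with $m$ queries.

Given $\sigma_u=1$, the expected number of paths of length $h$ from $u$ is at most $d^h$. So the ball has expected size at most $2K$, and it has more than $m$ vertices with probability at most $2K/m=o(1)$. The estimator $f$ can beat $f'$ only when this happens and $\sigma_u=1$. By Theorem 1,
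$$\mathbb P\{f\ne\sigma_u\}\ge\mathbb P\{f'\ne\sigma_u\}-o(\rho)\ge(1-o(1))\rho.$$
Summing over $u$ gives the result. ∎

**Proof of Theorem 2.** The query bound holds because $K=o(m^*)$. Note that $\beta=\nu^{1+\epsilon/4+o(1)}$. Condition on $C$. With high probability, $|C\cap S|\ge k_0$ and both $|C|$ and $|C\setminus S|$ are $(1+o(1))K$.

*Step 1.* For fixed $A\subset S$ of size $k_0$, the variables $x_j(A)$ with $j\notin C\cup S$ are i.i.d., and their law does not depend on $A$. They lie in $[0,\Lambda]$, with mean at most $1$ and second moment at most $\beta$. There are $e^{O(k_0\nu)}$ sets $A$. By Bernstein's inequality, with high probability all the sums $\sum_{j\notin C\cup S}x_j(A)$ are within
$$O\big(\sqrt{n\beta k_0\nu}+\Lambda k_0\nu\big)=o(K\beta)$$
of their common mean. Here we used $k_0\nu/(N\beta)=O(\nu\log\nu/\beta)\to0$.

Fix $A_0\subset C\cap S$ of size $k_0$. For $j\in C\setminus S$, the product $\prod_{i\in A_0}(1+w_{ij})$ has mean $\beta$ and second moment $\nu^{O(1)}$. Truncation at $\Lambda$ changes its mean by $o(1)$. By Chebyshev's inequality, $\sum_{j\in C\setminus S}x_j(A_0)=(1+o(1))K\beta$ with high probability. Since $\hat A$ is a maximizer and $K\Lambda=o(n)$, we conclude that
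$$\sum_{j\in C\setminus S}x_j(\hat A)\ge(1-o(1))K\beta,\qquad\sum_{j\notin S}x_j(\hat A)\le(1+o(1))n .$$

*Step 2.* By these two bounds, with high probability at most $2K$ vertices are selected and at least $k_1$ of them are members.

*Steps 3 and 4.* For any fixed $A\subset[n]$ of size $k_1$, the variables $h_j(A)$, $j\notin A$, are independent with means $\sigma_j|A\cap C|/k_1$. By Bernstein's inequality, each deviates from its mean by more than $0.1$ with probability $e^{-\Omega(\beta)}\le\rho^3$. There are at most $\exp(\rho^{2-o(1)}n)$ sets $A$. By (2), with high probability every $A$ has at most $\rho^{3/2}n=o(K)$ deviating vertices.

On this event, any set of $k_1$ queried members passes the test in step 3. Any set that passes has $|A\cap C|\ge0.7k_1$. For such a set, step 4 labels correctly every nondeviating vertex outside $A$. So $|\hat C\triangle C|=o(K)$ with high probability.

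Since $|\hat C|\le2K$ always and $\mathbb E|C|^2=O(K^2)$, the same holds in expectation. After a random permutation, all vertices have the same error probability, which is therefore $o(\rho)$. ∎

**Proof of Theorem 3.** Define $k$ as in Section 4.1 with $\epsilon/2$ in place of $\epsilon$. Let $Y=2|\hat C\cap C|-|\hat C|$, so that $|\hat C\triangle C|=|C|-Y$. If $|\hat C|\ge4k$, extend the algorithm by querying a uniformly random subset of $\hat C$ of size $4k$. The extended algorithm makes at most $(1-\epsilon/2)(q/p)m^*$ queries.

If $Y\ge4k$, then $|\hat C|\ge4k$ and at least half of $\hat C$ lies in $C$. By Markov's inequality, the random subset then contains at least $k$ members with probability at least $1/3$. Lemma 2 gives $\mathbb P\{Y\ge4k\}\le3e^{-J}$. Hence $\mathbb EY\le4k+3ne^{-J}=o(K)$. ∎

## Appendix A. Proof of Lemma 2

To find members unusually fast, an algorithm must query vertices with many edges to the members it has already queried. We show that its queries cannot be aligned in this way with many nearly disjoint candidate sets. We then show that the posterior law of the queried members is too spread out for a few candidates to suffice.

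Let $\tau=\tau(C)\subset[m]$ be the set of times of the first $k$ queries to members, or of all such queries if there are fewer than $k$. Put
$$L'_C=\prod_{t\in\tau}\ \prod_{i\in C\setminus S_t}(1+w_{v_ti}).$$
Let $\mathbb P'$ have density $L'_C$ with respect to the product of the prior and $\mathbb Q$. It agrees with $\mathbb P$ until the $k$-th member is queried, so it suffices to bound $\mathbb P'\{|\tau|=k\}$.

For $A\subset[m]$, let $\ell_t(A)=\prod_{h\in A,\,h<t}(1+w_{v_hv_t})$. Call $A$ *aligned* if $|A|=k$ and
$$\sum_{t=1}^m\min\{\ell_t(A),\Lambda\}\ge(1+\delta)(1+\epsilon/4)m .$$
This property depends only on $A$ and the transcript.

**Step 1: If $|\tau|=k$, then $\tau$ is nearly always aligned.** As in (3), $\mathbb P'\{v_t\in C\mid\mathcal G_{t-1}\}\le z\ell_t(\tau)$. Let $H$ count the times $t$ with $v_t\in C$ and $\ell_t(\tau)\le\Lambda$, and let $\Sigma=z\sum_t\min\{\ell_t(\tau),\Lambda\}$. The exponential supermartingale gives $\mathbb E'[(1+\gamma)^He^{-\gamma\Sigma}]\le1$ for every $\gamma>0$.

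Sample in advance. By Lemma 1 and (2), except with probability $2^{-\epsilon k/10}$, at most $\epsilon k/10$ columns have $\ell_i^*>\Lambda$. Suppose this holds, $|\tau|=k$, and $\tau$ is not aligned. Then $H\ge(1-\epsilon/10)k$, while $\Sigma\le(1-\epsilon/5)k$ by (1). Taking $\gamma=\epsilon/10$ yields
$$\mathbb P'\{|\tau|=k,\ \tau\text{ is not aligned}\}\le e^{-\Omega(k)}. \tag{7}$$

**Step 2: Few aligned sets are nearly disjoint.** Let $M=\lceil\rho^{-0.01}\rceil$. Let $\mathcal B$ be the event that there are $M$ aligned sets whose pairwise intersections have size less than $J$. We claim that
$$\mathbb Q(\mathcal B)\le\exp(-\rho^{0.02}m). \tag{8}$$

Under $\mathbb Q$, answer query $h$ from row $h$ of an i.i.d. $m\times n$ array $(\xi_{hi})$. Put $\ell_{t,i}(A)=\prod_{h\in A,\,h<t}(1+\xi_{hi})$, so that $\ell_t(A)=\ell_{t,v_t}(A)$.

Fix $k$-sets $A_1,\dots,A_M$ with pairwise intersections smaller than $J$. Let $A_j'$ be the part of $A_j$ that lies in none of the other sets, and let $A_j''=A_j\setminus A_j'$. Then $|A_j''|\le MJ$. Now let $\gamma$ satisfy $(1+\gamma)^3=1+\epsilon/8$. Call column $i$ *bad* if
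$$\max_t\frac1M\sum_j\ell_{t,i}(A_j')>1+\gamma\qquad\text{or}\qquad\max_{t,j}\ell_{t,i}(A_j'')>(1+\delta)(1+\gamma)^2 .$$

The first average is a martingale in $t$. Its final value is an average of $M$ independent mean-one variables whose $500$th moments are $\nu^{O(1)}$. By the Doob and Marcinkiewicz–Zygmund inequalities, the first event has probability at most $M^{-250}\nu^{O(1)}\le\rho^2$.

The martingale $\ell_{t,i}(A_j'')$ has variance $O(MJ\chi)=O(\rho^{0.79})$. So the probability that it ever exceeds $1+\gamma$ is $O(\rho^{0.79})$. When it first does so, it is at most $(1+\gamma)(1+\delta)$, and it must then gain a second factor $1+\gamma$. By the strong Markov property, the second event has probability $O(M\rho^{1.58})$. Thus the columns are bad independently, each with probability at most $\rho^{1.5}$.

In a column that is not bad, $\frac1M\sum_j\ell_{t,i}(A_j)\le(1+\delta)(1+\epsilon/8)$ for all $t$. The $v_t$ are distinct, so if all the $A_j$ are aligned, at least $\epsilon m/(8\Lambda)$ columns are bad. By (2), this has probability at most $\exp(-\Omega(\rho^{0.01}m))$. The number of families is at most $\binom mk^M=\exp(O(\rho^{0.99}m\nu))$. A union bound proves (8).

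**Step 3: Two replicas have small overlap.** Let $C'$ be an independent copy of $C$. Put $I=C\cap C'$, $\tau'=\tau(C')$ and $X=|\tau\cap\tau'|$. We claim that
$$\mathbb E_{\mathbb Q}\mathbb E_{C,C'}[L'_CL'_{C'}]\le e^{Nb},\qquad \mathbb E_{\mathbb Q}\mathbb E_{C,C'}[L'_CL'_{C'}\mathbf 1\{X\ge J\}]\le e^{-10J}. \tag{9}$$

Define a law $\tilde{\mathbb P}$ as follows. Draw $C$ and $C'$ from the prior and run the algorithm. Give each newly revealed pair the law $Q_j$, where $j\in\{0,1,2\}$ is its exponent in $L'_CL'_{C'}$. This exponent is determined by $C$, $C'$ and the past. Then $L'_CL'_{C'}$ is the density of $\tilde{\mathbb P}$ times a factor $1+\chi$ for each pair of exponent two. The total factor is at most
$$(1+\chi)^{X|I|}\le b^{|I|}.$$
Since $|I|\sim\mathrm{Binom}(n,\rho^2)$, the first bound in (9) follows.

Under $\tilde{\mathbb P}$, condition on $T_{t-1}$ and on both labels of every vertex in $S_{t-1}$. The likelihood factorizes over the unqueried vertices. Comparing the label pairs $(1,1)$ and $(0,0)$ shows that $v_t\in I$ with conditional probability at most
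$$z^2\ell_t(\tau)\ell_t(\tau')=z^2\,\ell_t(\tau\setminus\tau')\,\ell_t(\tau'\setminus\tau)\,\ell_t(\tau\cap\tau')^2 .$$

Sample in advance three $k\times n$ arrays, for the times in $\tau\setminus\tau'$, $\tau'\setminus\tau$ and $\tau\cap\tau'$ respectively. Call a column *exceptional* if one of its three maximal products exceeds $\Lambda^{1/4}$. By Lemma 1, columns are exceptional independently, each with probability at most $3\rho^{10}$. If column $v_t$ is not exceptional, then $\ell_t(\tau)\ell_t(\tau')\le\Lambda$.

Let $X_1$ count the times $t$ with $v_t\in I$ and $\ell_t(\tau)\ell_t(\tau')\le\Lambda$, and let $X_2$ count the exceptional columns. Then $X\le X_1+X_2$. The variables $X_1$ and $X_2$ are stochastically dominated by $\mathrm{Binom}(m,z^2\Lambda)$ and $\mathrm{Binom}(n,3\rho^{10})$, and both means are at most $\rho^{0.95}N$. For $x\ge J$, (2) gives
$$\tilde{\mathbb P}\{X=x\}\le2(2e\rho^{0.15})^{x/2}\le\rho^{0.07x}.$$

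Splitting according to whether $|I|\le6Nb$ bounds the second expectation in (9) by
$$\sum_{x\ge J}\rho^{0.07x}e^{6\chi Nbx}+\sum_{i>6Nb}\Big(\frac{eNb}{i}\Big)^i\le\rho^{0.06J}+e^{-N}\le e^{-10J}.$$
Here we used $e^{O(b)}=\rho^{-o(1)}$. This proves (9).

**Step 4: Conclusion.** By (8), (9) and the Cauchy–Schwarz inequality,
$$\mathbb P'(\mathcal B)\le\exp\big(\tfrac12(Nb-\rho^{0.02}m)\big)\le e^{-N}.$$

Fix a transcript outside $\mathcal B$. For each aligned set $A$, put $\pi_A=\mathbb E_C[L'_C\mathbf 1\{\tau=A\}]$. Join two aligned sets if their intersection has size less than $J$. The resulting graph has no loops, since $k\ge J$, and its clique number is less than $M$.

The Motzkin–Straus theorem [17] states that in a graph with clique number $\omega$, the sum of $\pi_A\pi_{A'}$ over ordered adjacent pairs is at most $(1-1/\omega)(\sum_A\pi_A)^2$. Hence
$$\Big(\sum_A\pi_A\Big)^2\le M\sum_{|A\cap A'|\ge J}\pi_A\pi_{A'}\le M\,\mathbb E_{C,C'}[L'_CL'_{C'}\mathbf 1\{X\ge J\}].$$
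By Jensen's inequality and (9),
$$\mathbb P'\{\tau\text{ is aligned},\ \mathcal B^c\}=\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal B^c}\sum_A\pi_A\Big]\le\sqrt M\,e^{-5J}.$$
Together with (7), this gives $\mathbb P'\{|\tau|=k\}\le e^{-\Omega(k)}+e^{-N}+\sqrt M\,e^{-5J}\le e^{-J}$. ∎
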